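# A Short Proof of Corrected Convergence Guarantees for Unmixing PSFs over a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares problem of unmixing point spread functions with known support is revisited. The main theorem of Michelena, Ferreira Da Costa and Picheral on its strong basin of attraction is shown to be false as printed. A corrected theorem is proved, with the same formulas for the radius and the strong convexity constant. The smoothness constant gains a factor equal to the largest group size, the Lipschitz constant is bounded from below, and the sampling requirement is made explicit. Counterexamples show that none of these amendments can be dropped. The proof consists of one counting inequality and one integral identity, and needs no estimate of the size of the residual.

## I. Introduction

In point spread function (PSF) unmixing, several spike trains are blurred by different unknown kernels, and only their sum is observed. Emission spectroscopy is a typical instance: the line positions are tabulated, while their amplitudes and shapes must be fitted.

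The least squares loss of such a model is non-convex, so guarantees are sought near the ground truth. For a known kernel and unknown locations, basins of attraction are obtained in [2], [3].

For known locations and kernels on a one-parameter manifold, Michelena, Ferreira Da Costa and Picheral [1, Theorem 1] state an explicit radius. Their sketch separately estimates a varying diagonal, the dictionary, its Gram blocks and the residual, and assembles the bounds block by block. The proofs of its two lemmas are omitted. The same authors treat variable projection in [4] and general noisy separable models in [5]. The latter work uses third derivatives and Taylor remainders, and obtains a different radius in a different metric.

### A. Contributions and Organization of the Paper

Theorem 1 of [1] cannot be proved verbatim, because its upper bound on the Hessian can fail at the ground truth itself. We therefore prove an amended statement.

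Two observations shorten the argument. First, if each spike receives its own shape parameter, the constant $r^\star$ of [1] is a row-sum bound for a single Gram matrix. Second, the variation of the Hessian is a sum of three integrals of one trilinear form, which the same row-sum estimate controls. This removes the varying diagonal, the interference estimates, the residual bound, and two of the three Lipschitz hypotheses.

Bounding Gram matrices by summed coherences is classical [6], and the count of separated spikes follows [1]. Comparison with the Hessian at the minimizer, and the pairing of first and second derivatives of the model, also appear in [5]. Our convergence corollary uses the entrywise contraction argument of [3], Varah's argument for diagonally dominant matrices [7], and the standard local analysis of Gauss–Newton [8].

Section II states the results and Section III proves them. Section IV gives the counterexamples, and Section V concludes.

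### B. Problem Formulation

Let $\Theta\subset\mathbb R$ be an interval. The PSF $g(\theta,t)$ is even in $t$ and $C^2$ in $\theta$. Its $\theta$-derivatives $\partial_ag(\theta,\cdot)$ lie in $L^1\cap L^2$. Throughout, $a,b\in\{0,1,2\}$. For a uniform grid $u_1,\dots,u_N$ of $I=[-T/2,T/2]$, put
$$\partial_a\mathbf g(\theta,t)=[\partial_ag(\theta,u_n-t)]_{n=1}^N .$$

There are $\bar L$ spikes. Spike $k$ has a known location $t_k$ and a known group $i(k)\in\{1,\dots,p\}$. Group $i$ has $L_i\ge1$ spikes, and $L_{\max}=\max_iL_i$. Let $\mathbf G_a(\boldsymbol\theta)$ have columns $\partial_a\mathbf g(\theta_{i(k)},t_k)$. The loss at $\mathbf z=(\boldsymbol\theta,\boldsymbol\eta)\in\Theta^p\times\mathbb R^{\bar L}$ is
$$\mathcal L(\mathbf z)=\tfrac12\|\mathbf G_0(\boldsymbol\theta)\boldsymbol\eta-\mathbf x^\star\|_2^2,\qquad \mathbf x^\star=\mathbf G_0(\boldsymbol\theta^\star)\boldsymbol\eta^\star .$$

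## II. Main Results

### A. Strong Basins of Attraction

A neighborhood of $\mathbf z^\star$ is a *strong basin of attraction* with constants $0<\xi\le\gamma$ if $\xi\mathbf I\preceq\nabla^2\mathcal L\preceq\gamma\mathbf I$ on it. Write
$$\|\mathbf z\|_+=\|\boldsymbol\theta\|_\infty+\|\boldsymbol\eta\|_\infty\le2\|\mathbf z\|_\infty ,$$
and let $\mathcal B_\varepsilon$ be the set of points of the domain with $\|\mathbf z-\mathbf z^\star\|_+<\varepsilon$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. It dominates the spectral norm when the matrix is symmetric.

### B. Coherence and Interference Functions

Let $\Delta=\min_{k\ne\ell}|t_k-t_\ell|>0$. Following [1], define
$$\begin{aligned}
\mu_{a,b}(\theta,\theta',\Delta)&=\sup_{|\delta|\ge\Delta}|\partial_a\mathbf g(\theta,0)^\top\partial_b\mathbf g(\theta',\delta)|,\\
\mathcal C_{a,b}(\theta,\theta',\Delta)&=2\sum_{m\ge0}\mu_{a,b}(\theta,\theta',m\Delta),\\
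\mathcal I_a(\theta,\Delta)&=|\partial_ag(\theta,0)|+2\sum_{m\ge1}\sup_{|\delta|\ge m\Delta}|\partial_ag(\theta,\delta)|.
\end{aligned}$$
Let $\mathcal C^{ij}_{a,b}$ be $\mathcal C_{a,b}(\theta_i^\star,\theta_j^\star,\Delta)$, with the term $m=0$ deleted when $i=j$ and $a=b$.

The coherence centers its first atom at $0$, but sampled correlations are not translation invariant. We measure the discrepancy by the *sampling defect*. Let $U$ be the set of points of $\Theta$ within $1/16$ of some $\theta_i^\star$. The defect is the least $\omega\ge0$ such that, for all $a,b,k,\ell$ and all $\theta,\theta'\in U$,
$$\begin{aligned}
|\partial_a\mathbf g(\theta,t_k)^\top\partial_b\mathbf g(\theta',t_\ell)|&\le\mu_{a,b}(\theta,\theta',|t_k-t_\ell|)+\omega,\\
\|\partial_a\mathbf g(\theta,t_k)\|_2^2&\ge\mu_{a,a}(\theta,\theta,0)-\omega .
\end{aligned}\tag{1}$$
The sketch in [1] implicitly uses the first inequality with $\omega=0$.

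### C. Main Result Statement

Let $\eta^\star_{i,\min}$ and $\eta^\star_{i,\max}$ be the extreme values of $|\eta_k^\star|$ in group $i$. (The moduli are omitted in [1], which makes no difference for positive amplitudes.) Put $M=\max\{1,\|\boldsymbol\eta^\star\|_\infty\}$ and $E_{a,i}=\mu_{a,a}(\theta_i^\star,\theta_i^\star,0)$. The constants of [1] are
$$\begin{aligned}
c_-^\star&=\tfrac12\min_i\{(\eta^\star_{i,\min})^2E_{1,i},\,E_{0,i}\},\qquad
c_+^\star=\tfrac32\max_i\{(\eta^\star_{i,\max})^2E_{1,i},\,E_{0,i}\},\\
r^\star&=\max_i\Big\{\sum_j\big(\eta^\star_{j,\max}\mathcal C^{ij}_{0,1}+\mathcal C^{ij}_{0,0}\big),\ \ \eta^\star_{i,\max}\sum_j\big(\eta^\star_{j,\max}\mathcal C^{ij}_{1,1}+\mathcal C^{ij}_{1,0}\big)\Big\},\\
q^\star&=\max_i\big\{\|\boldsymbol\eta_i^\star\|_1\mathcal I_2(\theta_i^\star,\Delta)+L_i\mathcal I_1(\theta_i^\star,\Delta)\big\}+K\|\boldsymbol\eta^\star\|_\infty+4pC_\Delta M^2 .
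\end{aligned}$$
There, $K$ is a Lipschitz constant of $\mathbf G_0$, and $C_\Delta$ is one of the coherence and interference functions. We read the coherence hypothesis as applying to the full sums $\mathcal C_{a,b}$ in either shape argument, since both arguments vary in [1, Lemma 3].

**Theorem 1.** *Suppose that every $\mathcal C_{a,b}$ is $C_\Delta$-Lipschitz in each shape argument, that $r^\star<c_-^\star$, and that*
$$C_\Delta\ge\mathcal C_{a,b}(\theta_i^\star,\theta_j^\star,\Delta)\quad\text{for all }i,j\text{ and }1\le a+b\le3,\tag{A1}$$
$$32\bar LM^2\omega\le c_-^\star .\tag{A2}$$
*Then, for $0<\varepsilon<\varepsilon_0:=(c_-^\star-r^\star)/q^\star$, the ball $\mathcal B_\varepsilon$ is a strong basin of attraction with*
$$\xi=c_-^\star-r^\star-q^\star\varepsilon,\qquad\gamma=L_{\max}\,(c_+^\star+r^\star+q^\star\varepsilon).$$

The amendments to [1] are the factor $L_{\max}$, condition (A1), and condition (A2) in place of "$N\ge N_0$". The proof uses only $q^\star\ge4pC_\Delta M^2$, so the first two terms of $q^\star$ may be deleted.

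Condition (A1) excludes no PSF family, since a Lipschitz constant can be increased at the cost of a smaller radius. It is automatic if $C_\Delta$ comes from the mean value theorem, which gives the Lipschitz constants $\sup\mathcal C_{a+1,b}$ and $\sup\mathcal C_{a,b+1}$ for $a,b\le1$.

The theorem in [1] ends by asserting the convergence of any line search method. Some restriction on the steps is needed, and we prove the following precise form. It covers both methods named in [1], from every point of $\mathcal B_{\varepsilon_0}=\bigcup_{\varepsilon<\varepsilon_0}\mathcal B_\varepsilon$.

**Corollary 2.** *In the setting of Theorem 1, every sequence in $\mathcal B_\varepsilon$ along which $\nabla\mathcal L\to0$ converges to $\mathbf z^\star$. If $\Theta$ contains the intervals $(\theta_i^\star-\varepsilon,\theta_i^\star+\varepsilon)$, the following methods converge to $\mathbf z^\star$ from every point of $\mathcal B_\varepsilon$, provided their step sizes have a divergent sum:*

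- *gradient descent with steps in $(0,1/\gamma]$;*
- *Gauss–Newton with steps in $(0,1]$.*

The threshold $N_0$ is recovered when the window captures enough of the PSFs. Let
$$\tau=\sup\Big|\int_{\mathbb R\setminus I}\partial_ag(\theta,u-t)\,\partial_bg(\theta',u-t')\,du\Big|,$$
where the supremum is over $a,b$, $\theta,\theta'\in U$, $t\in\{0,t_1,\dots,t_{\bar L}\}$ and $t'\in\mathbb R$. In particular, $\tau=0$ if the atoms centered at these points $t$ are supported in $I$.

**Proposition 3.** *Let the $\partial_ag$ be bounded and uniformly continuous on $U\times\mathbb R$. Then $c_\infty=\lim_{N}Tc_-^\star/N$ exists. If $64\bar LM^2\tau<c_\infty$, there is an $N_0$ such that (A2) holds for all $N\ge N_0$.*

## III. Proofs

### A. Proof of Theorem 1

By (A1), $2E_{1,i}\le C_\Delta$. Hence $c_-^\star\le M^2C_\Delta/4\le q^\star/16$, and so $\varepsilon<1/16$. Let $\mathcal Q\supset\mathcal B_\varepsilon$ be the convex set of points of the domain with $\|\mathbf z-\mathbf z^\star\|_\infty<\varepsilon$.

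Give each spike its own shape. For $\mathbf y=(\boldsymbol\vartheta,\boldsymbol\eta)\in\Theta^{\bar L}\times\mathbb R^{\bar L}$, put
$$F(\mathbf y)=\sum_k\eta_k\,\mathbf g(\vartheta_k,t_k),$$
and let $\mathbf H(\mathbf y)$ be the Hessian of $\frac12\|F(\mathbf y)-\mathbf x^\star\|_2^2$. The linear map $\mathbf P\mathbf z=((\theta_{i(k)})_k,\boldsymbol\eta)$ preserves $\|\cdot\|_+$, and
$$\nabla^2\mathcal L(\mathbf z)=\mathbf P^\top\mathbf H(\mathbf P\mathbf z)\mathbf P,\qquad\mathbf I\preceq\mathbf P^\top\mathbf P\preceq L_{\max}\mathbf I.\tag{2}$$
At $\mathbf y^\star=\mathbf P\mathbf z^\star$, the Hessian $\mathbf H^\star$ is the Gram matrix of the $2\bar L$ vectors $\eta_k^\star\partial_1\mathbf g(\theta^\star_{i(k)},t_k)$ and $\mathbf g(\theta^\star_{i(k)},t_k)$. Let $\mathbf D$ be the diagonal matrix with corresponding entries $(\eta_k^\star)^2E_{1,i(k)}$ and $E_{0,i(k)}$.

**Lemma 4.** *One has $\|\mathbf H^\star-\mathbf D\|_\infty\le r^\star+c_-^\star/16$. For $\mathbf z,\mathbf z'\in\mathcal Q$ and $1\le a+b\le3$,*
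$$\|\mathbf G_a(\boldsymbol\theta)^\top\mathbf G_b(\boldsymbol\theta')\|_\infty\le\tfrac{145}{512}\,q^\star/M^2.\tag{3}$$

*Proof.* Fix a spike $k$ in group $i$. The $m$-th spike on either side of it is at distance at least $m\Delta$. Since $\mu_{a,b}$ is non-increasing in its last argument, (1) gives
$$\sum_{\ell:\,i(\ell)=j}|\partial_a\mathbf g(\theta_i,t_k)^\top\partial_b\mathbf g(\theta'_j,t_\ell)|\le\mathcal C_{a,b}(\theta_i,\theta_j',\Delta)+L_j\omega .\tag{4}$$
The term $m=0$ of $\mathcal C_{a,b}$ is needed only for $\ell=k$.

By (1), the diagonal entries of $\mathbf H^\star-\mathbf D$ are at most $M^2\omega$ in modulus. Applying (4) to the other entries bounds each row sum by $r^\star+2\bar LM^2\omega\le r^\star+c_-^\star/16$.

For (3), the Lipschitz hypothesis and (A1) give $\mathcal C_{a,b}(\theta_i,\theta'_j,\Delta)\le(1+2\varepsilon)C_\Delta$. Summing (4) over $j$ yields the bound $\frac98pC_\Delta+\bar L\omega\le(\frac9{32}+\frac1{512})q^\star/M^2$. ∎

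**Lemma 5.** *Put $\Lambda=0.32\,q^\star$. For $\mathbf y\in\mathbf P\mathcal Q$,*
$$\|\mathbf H(\mathbf y)-\mathbf H^\star\|_\infty\le6\Lambda\|\mathbf y-\mathbf y^\star\|_+ .$$

*Proof.* Split directions as $\mathbf u=(\mathbf u^\vartheta,\mathbf u^\eta)$ and multiply vectors entrywise. On $\mathbf P\mathcal Q$,
$$\begin{aligned}
F'\mathbf w&=\mathbf G_0\mathbf w^\eta+\mathbf G_1(\boldsymbol\eta\,\mathbf w^\vartheta),\\
F''[\mathbf u,\mathbf v]&=\mathbf G_1(\mathbf u^\vartheta\mathbf v^\eta+\mathbf u^\eta\mathbf v^\vartheta)+\mathbf G_2(\boldsymbol\eta\,\mathbf u^\vartheta\mathbf v^\vartheta),
\end{aligned}$$
and $\|\boldsymbol\eta\|_\infty\le\frac{17}{16}M$. The $\ell_\infty$ norms of the two coefficient vectors in the first line sum to at most $\frac{17}{16}M\|\mathbf w\|_+$. The $\ell_1$ norms of those in the second line sum to at most $\frac{17}{16}M\|\mathbf u\|_1\|\mathbf v\|_+$. Since $(\frac{17}{16})^2\frac{145}{512}<0.32$, (3) gives, for $\mathbf y,\mathbf y'\in\mathbf P\mathcal Q$,
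$$|\langle F''(\mathbf y)[\mathbf u,\mathbf v],F'(\mathbf y')\mathbf w\rangle|\le\Lambda\|\mathbf v\|_+\min\{\|\mathbf u\|_1\|\mathbf w\|_+,\ \|\mathbf u\|_+\|\mathbf w\|_1\}.\tag{5}$$
The second option in the minimum follows by exchanging $\ell_1$ and $\ell_\infty$ and applying (3) to the transposed products.

Put $\mathbf d=\mathbf y-\mathbf y^\star$ and $\mathbf y_s=\mathbf y^\star+s\mathbf d$. We have
$$\mathbf u^\top\mathbf H(\mathbf y)\mathbf v=\langle F'(\mathbf y)\mathbf u,F'(\mathbf y)\mathbf v\rangle+\langle F''(\mathbf y)[\mathbf u,\mathbf v],F(\mathbf y)-F(\mathbf y^\star)\rangle ,$$
so the fundamental theorem of calculus gives
$$\begin{aligned}
\mathbf u^\top(\mathbf H(\mathbf y)-\mathbf H^\star)\mathbf v=\int_0^1\Big(&\langle F''(\mathbf y_s)[\mathbf u,\mathbf d],F'(\mathbf y_s)\mathbf v\rangle+\langle F''(\mathbf y_s)[\mathbf v,\mathbf d],F'(\mathbf y_s)\mathbf u\rangle\\
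&+\langle F''(\mathbf y)[\mathbf u,\mathbf v],F'(\mathbf y_s)\mathbf d\rangle\Big)\,ds .
\end{aligned}\tag{6}$$
By (5), each of the three terms is at most $2\Lambda\|\mathbf d\|_+\|\mathbf u\|_1\|\mathbf v\|_\infty$ in modulus. ∎

For $\mathbf z\in\mathcal B_\varepsilon$, the two lemmas give
$$\|\mathbf H(\mathbf P\mathbf z)-\mathbf D\|_\infty\le\varrho:=r^\star+\tfrac1{16}c_-^\star+6\Lambda\varepsilon\le c_-^\star+r^\star+q^\star\varepsilon ,$$
because $6\Lambda=1.92\,q^\star$ and $q^\star\varepsilon<c_-^\star$. The diagonal entries of $\mathbf D$ lie in $[2c_-^\star,\frac23c_+^\star]$, and in particular $c_-^\star\le\frac13c_+^\star$. Therefore
$$\xi\mathbf I\preceq\mathbf H(\mathbf P\mathbf z)\preceq(c_+^\star+r^\star+q^\star\varepsilon)\mathbf I ,$$
and (2) completes the proof of Theorem 1. ∎

### B. Proof of Corollary 2

Strong convexity gives $\|\nabla\mathcal L(\mathbf z)\|_2\ge\xi\|\mathbf z-\mathbf z^\star\|_2$ on $\mathcal B_\varepsilon$, which proves the first claim.

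For the two methods, write $\mathbf y=\mathbf P\mathbf z$ and keep $\mathbf d$ and $\mathbf y_s$ as above. Let $S_m$ index the copies that $\mathbf P$ makes of coordinate $m$. For any matrix $\mathbf A$ and vector $\mathbf e$,
$$(\mathbf P^\top\mathbf A\mathbf P\mathbf e)_m=\sum_{n\in S_m}(D_{nn}e_m+\zeta_n),\qquad|\zeta_n|\le\|\mathbf A-\mathbf D\|_\infty\|\mathbf e\|_\infty .\tag{7}$$
Note also that $\varrho\le D_{nn}-\xi$ for all $n$.

*Gradient descent.* Let $\mathbf z\in\mathcal Q$ and $\mathbf e=\mathbf z-\mathbf z^\star$. Then $\nabla\mathcal L(\mathbf z)=\mathbf P^\top\mathbf A\mathbf P\mathbf e$ with $\mathbf A=\int_0^1\mathbf H(\mathbf y_s)\,ds$. Lemma 5 gives $\|\mathbf A-\mathbf H^\star\|_\infty\le3\Lambda\|\mathbf e\|_+\le6\Lambda\varepsilon$, so $\|\mathbf A-\mathbf D\|_\infty\le\varrho$. For a step $\alpha\le1/\gamma$ we have $\alpha\sum_{S_m}D_{nn}\le1$. By (7), coordinate $m$ of the new error has modulus at most
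$$\Big(1-\alpha\sum_{n\in S_m}(D_{nn}-\varrho)\Big)\|\mathbf e\|_\infty\le(1-\alpha\xi)\|\mathbf e\|_\infty .$$
The iterates therefore stay in $\mathcal Q$ and converge.

*Gauss–Newton.* Let $\mathbf z\in\mathcal B_\varepsilon$, $\mathbf J=F'(\mathbf y)$ and $\mathbf A=\mathbf J^\top\mathbf J$. Only the first two terms of (6) contribute to $\mathbf A-\mathbf H^\star$. Hence $\|\mathbf A-\mathbf D\|_\infty\le\varrho-2\Lambda\varepsilon$, and $\mathbf A\succ0$. The error $\mathbf e$ after a full step solves $\mathbf P^\top\mathbf A\mathbf P\mathbf e=\mathbf P^\top\mathbf b$, where
$$\mathbf b=\mathbf J^\top\big(\mathbf J\mathbf d-F(\mathbf y)+F(\mathbf y^\star)\big)=\int_0^1s\,\mathbf J^\top F''(\mathbf y_s)[\mathbf d,\mathbf d]\,ds .$$
By (5), $\|\mathbf b\|_\infty\le\frac12\Lambda\|\mathbf d\|_+^2$. At a coordinate maximizing $|e_m|$, (7) gives $2\Lambda\varepsilon\|\mathbf e\|_\infty\le\|\mathbf b\|_\infty$. Thus $\|\mathbf e\|_+\le\|\mathbf d\|_+^2/(2\varepsilon)\le\frac12\|\mathbf d\|_+$. A step $\alpha\le1$ therefore contracts the error by the factor $1-\alpha/2$ in $\|\cdot\|_+$. ∎

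### C. Proof of Proposition 3

By uniform continuity, the Riemann sums $\frac TN\partial_a\mathbf g(\theta,t)^\top\partial_b\mathbf g(\theta',t')$ converge to the corresponding integrals over $I$, uniformly in all arguments. In particular, $c_\infty$ exists.

For $t\in\{0,t_1,\dots,t_{\bar L}\}$, each such integral is within $\tau$ of the integral over $\mathbb R$. The latter depends on the locations only through $t'-t$. When $(a,\theta)=(b,\theta')$, its modulus is largest at $t'=t$, by Cauchy–Schwarz. These two facts give the two lines of (1) with $T\omega/N\le2\tau+o(1)$, and (A2) follows for large $N$. ∎

## IV. Counterexamples to the Original Statement

### A. An Affine Family of PSFs

Take smooth even functions $f$ and $h$ of unit $L^2$ norm, supported in $\{|t|\le1\}$ and $\{4\le|t|\le5\}$ respectively, such that
$$0<\kappa:=\sup_\delta\Big|\int f(t)h(t-\delta)\,dt\Big|<\tfrac1{10}.$$
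The upper bound holds when $h$ oscillates fast enough. Positivity is automatic, because the Fourier transforms of $f$ and $h$ are nonzero entire functions. Set
$$g(\theta,t)=f(t)+\theta h(t),\qquad\Theta=(-\kappa/10,\kappa/10).$$
Take one group of $L\ge3$ spikes, with $t_k=11k$, $\eta_k^\star=1$, $\theta^\star=0$ and $T=22L+12$. The atoms have disjoint supports inside $I$, and all terms with $m\ge1$ in $\mathcal C_{a,b}$ and $\mathcal I_a$ vanish.

Write $\nu=N/T$, and let $\mathbf f_\delta,\mathbf h_\delta$ be the sampled translates. The mixed correlations of $f$ and $h$ vanish outside $3\le|\delta|\le6$, and both autocorrelations vanish on that set. For large $N$, the values of $\mu_{a,b}(\theta,\theta',0)$ are therefore
$$\begin{aligned}
\mu_{0,0}&=\sup_\delta|\mathbf f_0^\top\mathbf f_\delta+\theta\theta'\,\mathbf h_0^\top\mathbf h_\delta|,&\mu_{1,1}&=\sup_\delta|\mathbf h_0^\top\mathbf h_\delta|\sim\nu,\\
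\mu_{0,1}&=\sup_\delta|\mathbf f_0^\top\mathbf h_\delta|\sim\kappa\nu,&\mu_{1,0}&=\sup_\delta|\mathbf h_0^\top\mathbf f_\delta|\sim\kappa\nu .
\end{aligned}$$
The omitted terms live on disjoint sets of shifts and are smaller, since $|\theta|,|\theta'|<\kappa/10$. Coherences with $a=2$ or $b=2$ vanish, $\mathcal I_0=|f(0)|$, and $\mathcal I_1=\mathcal I_2=0$.

Only $\mu_{0,0}$ depends on the shapes. All Lipschitz hypotheses of [1] thus hold, in either argument, with $C_\Delta=\kappa\mu_{1,1}/5$ and $K=\|h\|_\infty$. Moreover,
$$c_-^\star\sim\nu/2,\qquad c_+^\star\sim3\nu/2,\qquad r^\star\sim2\kappa\nu .$$
For large $N$ we have $r^\star<c_-^\star$, and (A2) holds by Proposition 3 with $\tau=0$. Finally,
$$\partial_\theta^2\mathcal L(\theta,\boldsymbol\eta)=\sum_k\eta_k^2\,\|\mathbf h_{t_k}\|_2^2 .\tag{8}$$

### B. Role of Each Amendment

*The factor $L_{\max}$.* For any admissible $C_\Delta$, $K$ and $\varepsilon$, the smoothness constant printed in [1] is
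$$c_+^\star+r^\star+q^\star\varepsilon<c_+^\star+c_-^\star\sim2\nu .$$
By (8), $\partial_\theta^2\mathcal L(\mathbf z^\star)\sim L\nu\ge3\nu$. The printed bound fails at the ground truth for all large $N$, even under (A1) and (A2). The example also shows that $L_{\max}$ is optimal up to a factor of $2$.

*Condition (A1).* With the Lipschitz constants above, $q^\star\sim4\kappa\nu/5$, so $\varepsilon_0>3$ for large $N$. The point $(\theta,\boldsymbol\eta)=(0,\mathbf 0)$ lies in $\mathcal B_2$, and (8) vanishes there. Hence strong convexity on the claimed ball can fail without (A1). This example relies on $\Theta$ being short, which [1] permits.

*Condition (A2).* Add to $f$ the lobe $A\,w(|t|-T/2)\cos(\lambda t)$, where $w$ is a nonzero smooth bump supported in $[0,1]$. The lobe vanishes on $I$, so it enters the coherences only through its correlations with the original $f$ and $h$. For fixed $A$, the corresponding integrals tend to $0$ uniformly in the shift as $\lambda\to\infty$. The number of nonzero terms in each $\mathcal C_{a,b}$ stays bounded.

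Thus, for large $\lambda$ and then large $N$, the constants $c_\pm^\star$ and $r^\star$ change by an arbitrarily small multiple of $\nu$. Finite Lipschitz constants satisfying (A1) still exist. However, the atom at $t_1=11$ has its left lobe inside $I$, so $\partial_{\eta_1}^2\mathcal L(\mathbf z^\star)$ is of order $A^2\nu$. For large $A$ this exceeds $L(c_+^\star+c_-^\star)>\gamma$. A large sample size alone therefore cannot replace (A2).

## V. Conclusion

After three amendments, the basin guarantee of [1] follows from the row-sum inequality (4) and the identity (6), with its formulas for $\varepsilon_0$ and $\xi$ intact. The interference functions and the Lipschitz constant of the dictionary play no role in the proof. Conditions (A1) and (A2) cannot be omitted, but we do not claim that they are the weakest possible.
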